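# A damped BFGS interior point algorithm with additive square-root complexity for convex problems with persistent curvature

Claude

*Autonomous unpublished manuscript*

**Abstract:** We bound the number of iterations of a primal-dual interior point method that replaces the Hessian of the Lagrangian by one damped BFGS matrix. The problem is convex and solvable. It has $m$ inequality constraints and any number of variables, $r$ of which enter nonlinearly. Its $C^2$ data are assumed to be $K$-persistent: the second derivative along a displacement is at most $K$ times the linearization error along it. This holds with $K=p^2$ for convex polynomials of degree $p$, and with some finite $K$ for analytic convex functions on a polytope. From any strictly feasible point, accuracy $\epsilon$ is reached in $O(K(\sqrt m+r)\log(1/\epsilon))$ iterations, the other data appearing only inside the logarithm. An iteration solves one linear system and evaluates the functions and their first derivatives once. Neither self-concordance nor strong convexity is required. If persistence holds on the whole space, a shift variable and a fixed, sufficiently large penalty parameter extend the bound to infeasible starting points, the constraints then being met to within $\epsilon$.

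**Key-words:** BFGS update, convex polynomial programming, exact penalty, interior point algorithm, iteration complexity, method of centers, primal-dual method, shift variables.

## 1 Introduction

We study how much an interior point (IP) method loses by doing without second derivatives. The problem is

$$\begin{cases}\min f(x),\\ c(x)\ge 0,\end{cases}\tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ is convex and the components $c_{(1)},\dots,c_{(m)}$ of $c$ are concave.

Armand, Gilbert and Jan [2, 3] solve (1.1) by primal-dual iterations in which a BFGS matrix stands for the Hessian of the Lagrangian. For a fixed barrier parameter, they prove superlinear convergence under strong convexity. The infeasible version [3] also assumes that its penalty parameters stay bounded. These papers give no bound on the work needed to solve (1.1) itself. By contrast, Newton path-following needs $O(\sqrt m\log(1/\epsilon))$ iterations when the logarithmic barrier is self-concordant [14, 17]. The question is whether a BFGS-IP method can keep this square root, and at what price.

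We show that it can, and that the price is additive. Let $r$ be the number of variables that enter (1.1) nonlinearly. Suppose that each function $g\in\{f,-c_{(1)},\dots,-c_{(m)}\}$ is $C^2$ and satisfies

$$(z-x)^\top\nabla^2g(x)(z-x)\le K\left(g(z)-g(x)-\nabla g(x)^\top(z-x)\right)\tag{1.2}$$

on the polyhedron defined by the affine constraints. If (1.1) has a solution and the starting point is strictly feasible, our algorithm reaches accuracy $\epsilon$ in

$$O\left(K(\sqrt m+r)\log(1/\epsilon)\right)\tag{1.3}$$

iterations. Conditioning and the starting point enter only through the logarithm (Theorem 4.4 and Corollary 4.5). The algorithm does not need to know $K$.

Inequality (1.2) covers all convex polynomials and, on a polytope, all analytic convex functions. For such data the logarithmic barrier need not be self-concordant, even after scaling, as $c(x)=1-x^4$ shows.

The closest earlier result is due to Vladu [19]. Building on the rank-one updates of Dunagan and Harvey [7], he follows the central path with $\widetilde O(\sqrt{n\vartheta}\log(1/\epsilon))$ gradients of a *strongly* self-concordant barrier of parameter $\vartheta$. For convex quadratic constraints, multiplying the logarithmic barrier by $n$ ensures that property and gives a factor $n\sqrt m$. Bound (1.3) replaces this product by a sum and requires no self-concordance. Gondzio and Sobral [8] obtain polynomial bounds for linear programming by mixing Newton and quasi-Newton steps. The recent global bounds for BFGS in [6, 10] concern unconstrained problems.

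Cutting plane methods [9, 20] need no assumption like (1.2) and use $\widetilde O(n\log(1/\epsilon))$ evaluations. For fixed $K$, bound (1.3) is smaller when $r$ and $\sqrt m$ are small compared with $n$, as in a large linear model with a nonlinear core. A cutting plane method can also be run on the nonlinear variables alone. It then solves about $r$ linear programs per digit, which takes about $r\sqrt m$ linear systems by path-following. The linear dependence on $r$ in (1.3) is unavoidable up to logarithms, already for convex quadratics [13].

The difficulty is that the Hessian of the Lagrangian may change by a constant factor, in every direction, at every short step. A rank-two update cannot follow it. We therefore never compare the BFGS matrix $M$ with the Hessian, and we never ask the dual residual to be small in a local norm. Instead, we fix a feasible point $z$ with a low objective value and monitor two numbers: the dual residual applied to $z-x$, and $(z-x)^\top M(z-x)$. The rank-one term that BFGS *removes* from $M$ pays for the error caused by using $M$. The term that it *adds* is controlled by (1.2). This balance, Lemma 4.2, is the main new argument.

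The other ingredients are classical. We use Renegar's method of centers [17], the short primal-dual steps of [11], and Powell's damping [16]. Counting poor steps by a determinant goes back to Powell [15] (see also [5]). The alternative between taking a step and improving the matrix appears in [7, 19], and measuring the error in the variable metric is standard for space dilation methods [18].

We do not prove superlinear convergence or convergence to the analytic center, and our constants are large. Assumption (1.2) neither implies nor follows from the strong convexity assumed in [3]. Arithmetic is exact throughout.

Section 2 discusses (1.2). The algorithm is built in Section 3 and analyzed in Section 4. Section 5 treats infeasible starting points.

## 2 Background

We write $\|\cdot\|$ for the Euclidean norm, $\|u\|_M:=(u^\top Mu)^{1/2}$, and $\log^+t:=\log\max(1,t)$. The vector of ones is $e$. The linearization error of a differentiable convex function $g$ is

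$$D_g(z,x):=g(z)-g(x)-\nabla g(x)^\top(z-x)\ge0 .$$

**Definition 2.1** Let $\Omega\subset\mathbb R^n$ be convex and $K\ge2$. A convex $C^2$ function $g:\mathbb R^n\to\mathbb R$ is *$K$-persistent on $\Omega$* if (1.2) holds for all $x,z\in\Omega$.

Inequality (1.2) is linear in $g$. It is therefore inherited, with the same $K$, by nonnegative combinations, and in particular by Lagrangians.

**Proposition 2.2** *A convex $C^2$ function $g$ is $K$-persistent on $\Omega$ in each of the following cases.*

1. *$Q\preceq\nabla^2g\preceq\chi Q$ on $\Omega$ for some $Q\succeq0$ and $\chi\ge1$, and $K=2\chi$.*
2. *$g$ is a polynomial of degree at most $p$, with $p\ge2$, and $K=p^2$.*
3. *$g(x)=\log\sum_j\exp(a_j^\top x+b_j)$, $|(a_j-a_l)^\top(z-x)|\le B$ for all $j,l$ and all $x,z\in\Omega$, and $K=2+B$.*
4. *$g$ is real analytic, $\Omega$ is a bounded polyhedron, and $K$ is large enough.*

**Proof.** Let $h=z-x$ and $P(t):=h^\top\nabla^2g(x+th)h\ge0$. We must prove $P(0)\le KD$, where $D:=D_g(z,x)=\int_0^1(1-t)P(t)\,dt$.

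In case 1, $P(t)\ge P(0)/\chi$, and the claim follows.

In case 2, the polynomial $t\mapsto\int_0^t(1-u)P(u)\,du-D/2$ has degree at most $p$ and modulus at most $D/2$ on $[0,1]$. By Markov's inequality, its derivative on $[0,1]$ is bounded by $2p^2\cdot D/2$. At $t=0$ this derivative is $P(0)$. (An inequality of the same kind is used in [1].)

In case 3, $P(t)$ and $P'(t)$ are the variance and the third central moment of a random variable with values $a_j^\top h$. Hence $|P'|\le BP$, as in [4]. For $B>0$ we obtain

$$D\ge P(0)\,\frac{e^{-B}-1+B}{B^2}\ge\frac{P(0)}{2+B},$$

and $P=0$ if $B=0$.

In case 4, suppose that no $K$ works. By compactness, the semianalytic set

$$\{(x,z,\eta)\in\Omega\times\Omega\times\mathbb R:\ \eta>0,\ \eta P(0)>D\}$$

has a point with $\eta=0$ in its closure. The curve selection lemma [12] gives an analytic arc $(x(s),z(s),\eta(s))$ that starts at this point and lies in the set for small $s>0$.

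Along the arc, $P$ becomes an analytic function $P(s,t)$ with $P(s,0)>0$ for small $s>0$. We can thus write $P(s,t)=s^j\widetilde P(s,t)$, where $\widetilde P$ is analytic and $\widetilde P(0,\cdot)$ is nonnegative and not identically zero. Divide $\eta P(s,0)>D$ by $s^j$ and let $s\downarrow0$. This gives $0\ge\int_0^1(1-t)\widetilde P(0,t)\,dt$, a contradiction. □

Persistence will be used through the following consequence.

**Lemma 2.3** *Let $g$ be $K$-persistent on $\Omega$ and let $x,\ x'=x+d,\ z\in\Omega$. Set $\gamma:=\nabla g(x')-\nabla g(x)$. Then, for both $u=z-x$ and $u=z-x'$,*

$$|\gamma^\top u|\le\sqrt{\gamma^\top d}\,\left(\sqrt{KD_g(z,x)}+K\sqrt{\gamma^\top d}\right).\tag{2.1}$$

**Proof.** Let $x_t=x+td$, $H_t=\nabla^2g(x_t)$ and $\phi(t)=D_g(z,x_t)$. Then $\phi'(t)=-d^\top H_t(z-x_t)$. By the Cauchy-Schwarz inequality and (1.2), $|\phi'|\le(d^\top H_td)^{1/2}(K\phi)^{1/2}$. Integrating the derivative of $\sqrt{\phi+\eta}$ and letting $\eta\downarrow0$ yields

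$$\left|\sqrt{\phi(1)}-\sqrt{\phi(0)}\right|\le\frac{\sqrt K}2\int_0^1(d^\top H_td)^{1/2}dt\le\frac12\sqrt{K\gamma^\top d}.$$

Therefore $|\phi(1)-\phi(0)|\le\sqrt{K\phi(0)\,\gamma^\top d}+\frac K4\gamma^\top d$. Direct expansion gives

$$\gamma^\top(z-x')=\phi(0)-\phi(1)-D_g(x',x),\qquad\gamma^\top(z-x)=\phi(0)-\phi(1)+D_g(x,x').$$

The errors $D_g(x',x)$ and $D_g(x,x')$ are nonnegative and add up to $\gamma^\top d$. Since $K/4+1\le K$, (2.1) follows. □

## 3 Following the centers with first derivatives

### 3.1 The problem of centers

Let $\Omega$ be the polyhedron defined by the affine constraints of (1.1), with $\Omega=\mathbb R^n$ if there are none. We take $m\ge1$.

**Assumptions 3.1** The functions $f,-c_{(1)},\dots,-c_{(m)}$ are convex, of class $C^2$, and $K$-persistent on $\Omega$. The ranges of their Hessians at the points of $\Omega$ lie in a common subspace $\mathcal N$ of dimension $r$.

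One can always take $r=n$. The algorithm uses the number $r$, but not $\mathcal N$. Its constants are

$$\nu:=\max(2m,r^2),\qquad\beta:=\frac1{100},\qquad\theta:=\frac\beta{\sqrt\nu}.\tag{3.1}$$

The objective is treated as a shifted constraint $\tau-f(x)\ge0$, repeated $\nu-m\ge\nu/2$ times. Define

$$w(x,\tau):=\big(c_{(1)}(x),\dots,c_{(m)}(x),\ \tau-f(x),\dots,\tau-f(x)\big)\in\mathbb R^\nu .$$

Let $A(x)$ be the Jacobian of $w$ with respect to $x$, and let $e_0\in\{0,1\}^\nu$ indicate the repeated rows. We put $W=\operatorname{diag}(w)$ and, for $\lambda\in\mathbb R^\nu$, $\Lambda=\operatorname{diag}(\lambda)$.

The vector of linearization errors is

$$D(z,x):=w(x,\tau)+A(x)(z-x)-w(z,\tau)\ge0 .$$

For $\lambda\ge0$, the Lagrangian $\ell_\lambda:=-\lambda^\top w(\cdot,\tau)$ is $K$-persistent on $\Omega$, and $D_{\ell_\lambda}(z,x)=\lambda^\top D(z,x)$.

A minimizer of the barrier $-\sum_i\log w_{(i)}(\cdot,\tau)$ is characterized by $A^\top\lambda=0$ and $W\lambda=e$. The iterates are only required to satisfy the second equation, and only approximately:

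$$(w(x,\tau),\lambda)>0,\qquad\|W\lambda-e\|\le\beta.\tag{3.2}$$

Every strictly feasible $x$ satisfies (3.2) with $\tau>f(x)$ and $\lambda=W^{-1}e$. No centering phase is needed.

### 3.2 The quasi-Newton step

Let $M$ be symmetric positive definite. We try to lower the shift to $\tau':=\tau-\theta(\tau-f(x))$, which changes $w$ by $d^s:=-\theta We_0$. The step $(d,d^\lambda)$ solves

$$\begin{pmatrix}M&-A^\top\\ \Lambda A&W\end{pmatrix}\begin{pmatrix}d\\ d^\lambda\end{pmatrix}=\begin{pmatrix}0\\ h\end{pmatrix},\qquad h:=(1+\theta)e-W\lambda-\Lambda d^s.\tag{3.3}$$

The matrix has the same form as in [3]. It is nonsingular because $M+A^\top W^{-1}\Lambda A$ is positive definite. The first right-hand side is zero: the dual residual $A^\top\lambda$ is reduced afterwards, by dividing the multipliers by $1+\theta$. The repeated rows keep equal multipliers, so an implementation stores them as one weighted row.

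We set

$$x':=x+d,\qquad\lambda':=\lambda+d^\lambda,\qquad\gamma:=\nabla\ell_{\lambda'}(x')-\nabla\ell_{\lambda'}(x)=(A(x)-A(x'))^\top\lambda'.\tag{3.4}$$

**Proposition 3.2** *Suppose that Assumptions 3.1 and (3.2) hold. Then*

$$\|Wd^\lambda\|\le4\beta,\qquad\|d\|_M^2\le3\beta^2,\qquad0<\lambda'\le2\lambda,\qquad x'\in\Omega .\tag{3.5}$$

*If moreover $\gamma^\top d\le\beta/2$, then $(x',\tau',\lambda'/(1+\theta))$ satisfies (3.2).*

**Proof.** Let $\pi=W\lambda$, $a=\Lambda Ad$ and $b=Wd^\lambda$. The components of $\pi$ lie in $[1-\beta,1+\beta]$. We have $a+b=h$ and

$$\|h\|\le\beta+\theta\sqrt\nu+\theta(1+\beta)\sqrt\nu=3.01\,\beta .$$

The first equation of (3.3) gives $\sum_ia_{(i)}b_{(i)}/\pi_{(i)}=\|d\|_M^2\ge0$. Therefore

$$\max\left(4\|d\|_M^2,\ \sum_i\frac{a_{(i)}^2+b_{(i)}^2}{\pi_{(i)}}\right)\le\sum_i\frac{h_{(i)}^2}{\pi_{(i)}}\le10\beta^2 .$$

Hence $\|a\|\le4\beta$, $\|b\|\le4\beta$ and $\|d\|_M^2\le3\beta^2$. Next, $\lambda'_{(i)}=\lambda_{(i)}(1+b_{(i)}/\pi_{(i)})$, and an affine constraint satisfies $c_{(i)}(x')=c_{(i)}(x)(1+a_{(i)}/\pi_{(i)})$. This proves (3.5).

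For the last claim, write $w(x',\tau')=w+Ad+d^s-D(x',x)$. By the second equation of (3.3),

$$\lambda'_{(i)}w_{(i)}(x',\tau')-(1+\theta)=\frac{b_{(i)}(a+\Lambda d^s)_{(i)}}{\pi_{(i)}}-\lambda'_{(i)}D_{(i)}(x',x).$$

The first terms on the right form a vector of norm at most $4\beta\cdot5.01\beta/0.99\le\beta/2$. The second terms form a vector of norm at most $\lambda'^\top D(x',x)\le\gamma^\top d\le\beta/2$. This gives the norm bound in (3.2), and $w(x',\tau')>0$ follows because $\lambda'>0$. □

### 3.3 The matrix update

If $d=0$, we set $M'=M$. Otherwise we apply the BFGS formula

$$M':=M-\frac{Mdd^\top M}{d^\top Md}+\frac{\tilde\gamma\tilde\gamma^\top}{\tilde\gamma^\top d},\qquad\tilde\gamma:=\begin{cases}\kappa\gamma&\text{if }\gamma^\top d\ge\frac15\|d\|_M^2,\\ \alpha\gamma+(1-\alpha)Md&\text{otherwise.}\end{cases}\tag{3.6}$$

Here $\kappa:=1/\max(1,\gamma^\top d)$ limits the effect of a very poor trial point. The second line is Powell's damping: $\alpha\in[\frac45,1)$ is determined by $\tilde\gamma^\top d=\frac15\|d\|_M^2$.

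Observe that $\gamma=Hd$, where $H\succeq0$ is an average of Hessians of $\ell_{\lambda'}$. Thus $\gamma\in\mathcal N$, and $\gamma^\top d=0$ implies $\gamma=0$. In that case $(\gamma^\top u)^2/\gamma^\top d$ is read as zero.

**Lemma 3.3** *Suppose that Assumptions 3.1 and (3.2) hold and that $d\ne0$. Then $M'$ is positive definite and $\det M'\ge\frac15\det M$. If $\gamma^\top d>\beta/2$, then $\det M'\ge16\det M$. For every $u\in\mathbb R^n$,*

$$\|u\|_{M'}^2\le\|u\|_M^2-\frac45\,\frac{(d^\top Mu)^2}{\|d\|_M^2}+\kappa\,\frac{(\gamma^\top u)^2}{\gamma^\top d}.\tag{3.7}$$

**Proof.** By construction and (3.5), $\tilde\gamma^\top d\ge\frac15\|d\|_M^2>0$. The BFGS formula therefore preserves positive definiteness, and $\det M'/\det M=\tilde\gamma^\top d/\|d\|_M^2$. If $\gamma^\top d>\beta/2$, then $\tilde\gamma^\top d=\min(1,\gamma^\top d)>\beta/2$, and this ratio exceeds $1/(6\beta)>16$.

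Without damping, (3.7) is immediate. With damping, $\kappa=1$, and the convexity of $(s,t)\mapsto s^2/t$ gives

$$\frac{(\tilde\gamma^\top u)^2}{\tilde\gamma^\top d}\le\alpha\frac{(\gamma^\top u)^2}{\gamma^\top d}+(1-\alpha)\frac{(d^\top Mu)^2}{\|d\|_M^2}.$$

Since $\frac45\le\alpha\le1$, (3.7) follows. □

### 3.4 Algorithm A

The algorithm starts from $x_1$ with $c(x_1)>0$, a shift $\tau_1>f(x_1)$, the multiplier $\lambda_1=W_1^{-1}e$, and $M_1=I$. Any other positive definite $M_1$ reduces to this case by a linear change of variables.

> **Algorithm A** (one iteration, from $(x,\tau,\lambda,M)$ to $(x_+,\tau_+,\lambda_+,M_+)$)
>
> 1. Solve (3.3).
> 2. Evaluate $f$, $c$ and their first derivatives at $x'$, and form $\gamma$ by (3.4).
> 3. Compute $M'$ by (3.6).
> 4. If $\gamma^\top d\le\beta/2$, make a *serious step*:
> $$x_+=x',\quad\tau_+=\tau',\quad\lambda_+=\frac{\lambda'}{1+\theta},\quad M_+=\frac{M'}{1+\theta}.$$
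> Otherwise make a *null step*: keep $(x,\tau,\lambda)$ and set $M_+=M'$.

By Proposition 3.2 and Lemma 3.3, the algorithm is well defined and all its iterates satisfy (3.2). In particular, $c(x_k)>0$, $f(x_k)<\tau_k$, and $\{\tau_k\}$ is nonincreasing.

## 4 Analysis of Algorithm A

Assumptions 3.1 hold throughout this section.

### 4.1 A primal-dual potential

Let $z$ be a feasible point with $f(z)\le\tau$. Define

$$E:=\lambda^\top\big(w(x,\tau)+A(x)(z-x)\big)=\lambda^\top w(z,\tau)+\lambda^\top D(z,x).\tag{4.1}$$

Both terms on the right are nonnegative. At an exact center, $E=\nu$. In general, $E$ determines the progress of a serious step.

**Lemma 4.1** *At a serious step, $\tau_+-f(z)\le\left(1-\dfrac{\theta\nu}{3E}\right)(\tau-f(z))$ whenever $\tau>f(z)$.*

**Proof.** By (3.2), the multiplier of each repeated row is at least $(1-\beta)/(\tau-f(x))$. There are at least $\nu/2$ such rows, so (4.1) gives

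$$E\ge\frac\nu3\,\frac{\tau-f(z)}{\tau-f(x)}.$$

It remains to use $\tau_+=\tau-\theta(\tau-f(x))$. □

We control $E$ together with the distance to $z$ in the BFGS metric, through

$$Y:=\left(\nu^2+E^2+\frac1\theta\|z-x\|_M^2\right)^{1/2}.$$

**Lemma 4.2** *Let $z$ be feasible, with $f(z)\le\tau_+$. Then*

$$Y_+\le Y+\frac{3K}\theta\ \text{ at a null step,}\qquad Y_+\le\frac1{\sqrt{1+\theta}}\left(Y+\frac{3K}\theta\right)\ \text{ at a serious step.}$$

**Proof.** Set

$$v:=z-x,\qquad\zeta:=\frac{|d^\top Mv|}{\|d\|_M},\qquad S:=\sqrt{2KE}+K,$$

with $\zeta=0$ if $d=0$. Note that $S^2\le4KY+2K^2$.

By (3.5) and (4.1), $\lambda'^\top D(z,x)\le2E$. Lemma 2.3, applied to $\ell_{\lambda'}$, gives

$$|\gamma^\top u|\le\sqrt{\gamma^\top d}\left(\sqrt{2KE}+K\sqrt{\gamma^\top d}\right)\quad\text{for }u=v\text{ and }u=v-d.\tag{4.2}$$

*Null step.* The quantities $E$ and $v$ do not change. Since $\kappa\le1$ and $\kappa\gamma^\top d\le1$, inequalities (3.7) and (4.2) give $\|v\|_{M'}^2\le\|v\|_M^2+S^2$. Hence

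$$Y_+^2\le Y^2+S^2/\theta\le(Y+3K/\theta)^2.$$

*Serious step: the distance.* Now $\sqrt{\gamma^\top d}\le1/10$. We claim that

$$(1+\theta)\|z-x_+\|_{M_+}^2=\|v-d\|_{M'}^2\le\|v\|_M^2-\tfrac12\zeta^2+S^2.\tag{4.3}$$

This is clear if $d=0$. Otherwise, the expression $\|u\|_M^2-(d^\top Mu)^2/\|d\|_M^2$ takes the same value $\|v\|_M^2-\zeta^2$ at $u=v$ and at $u=v-d$. So (3.7) and (4.2) yield

$$\|v-d\|_{M'}^2\le\|v\|_M^2-\zeta^2+\tfrac15(\zeta+\|d\|_M)^2+\left(\sqrt{2KE}+K/10\right)^2 .$$

By (3.5), the third term is at most $\frac25\zeta^2+2\beta^2$. The last term plus $2\beta^2$ is at most $S^2$. This proves (4.3).

*Serious step: the quantity $E$.* We use $w(x',\tau')=w+Ad+d^s-D(x',x)$, the definition of $\gamma$, and $A^\top d^\lambda=Md$:

$$\begin{aligned}(1+\theta)E_+&=\lambda'^\top(w+d^s+Av)-\lambda'^\top D(x',x)-\gamma^\top(v-d)\\&=E+e^\top Wd^\lambda+d^\top Mv+\lambda'^\top d^s-\lambda'^\top D(x',x)-\gamma^\top(v-d).\end{aligned}$$

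Since $d^s\le0$ and $D(x',x)\ge0$, estimates (3.5) and (4.2) give

$$0\le(1+\theta)E_+\le E+2\beta\zeta+\eta,\qquad\eta:=4\beta\sqrt\nu+S/10 .$$

Square this inequality and use $(s+t)^2\le(1+\theta)(s^2+t^2/\theta)$:

$$(1+\theta)E_+^2\le E^2+\frac{8\beta^2\zeta^2+2\eta^2}\theta\le E^2+\frac{8\beta^2\zeta^2+64\beta^2\nu+S^2/25}\theta.\tag{4.4}$$

*Serious step: conclusion.* Add (4.4), inequality (4.3) divided by $\theta$, and the identity $(1+\theta)\nu^2=\nu^2+\beta^2\nu/\theta$. The terms in $\zeta^2$ have a nonpositive sum, because $8\beta^2\le\frac12$. As $\nu\le Y$, we are left with

$$(1+\theta)Y_+^2\le Y^2+\frac{65\beta^2\nu+1.04\,S^2}\theta\le Y^2+\frac{6KY+3K^2}\theta\le\left(Y+\frac{3K}\theta\right)^2.\qquad\square$$

### 4.2 The number of null steps

We write $Y_k(z)$ for the potential at iteration $k$. Letting $z$ range over a ball turns a bound on $Y$ into a bound on the whole matrix $M$.

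**Lemma 4.3** *Let $J$ of the first $N$ iterations be serious. Suppose that $Y_{N+1}(z)\le\bar Y$ for all $z$ in a closed ball of radius $\rho>0$. Then*

$$N\log16\le J(\log80+\beta)+2r\log(\bar Y/\rho).$$

**Proof.** Let $z_0$ be the center of the ball and $\|u\|=1$. Both vectors $z_0\pm\rho u-x_{N+1}$ have $M_{N+1}$-norm at most $\bar Y$. Taking their difference shows that every eigenvalue of $M_{N+1}$ is at most $(\bar Y/\rho)^2$.

If $u\perp\mathcal N$, then $\gamma^\top u=0$ at every iteration, and (3.7) gives $\|u\|_{M_{N+1}}^2\le(1+\theta)^{-J}\|u\|^2$. So at least $n-r$ eigenvalues are at most $(1+\theta)^{-J}$. Together with Lemma 3.3, this yields

$$16^{N-J}\,5^{-J}(1+\theta)^{-nJ}\le\det M_{N+1}\le(1+\theta)^{-(n-r)J}(\bar Y/\rho)^{2r}.$$

Take logarithms and use $r\theta\le\beta$. □

### 4.3 The iteration bound

**Theorem 4.4** *Suppose that Assumptions 3.1 hold and that Algorithm A starts from a strictly feasible point. Let $\mathcal B$ be a closed ball of radius $\rho>0$ contained in the feasible set, let $\bar f:=\max_{\mathcal B}f$, and let $\epsilon>0$. Choose $R\ge1$ such that*

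$$\|z-x_1\|\le R\quad\text{and}\quad\|W_1^{-1}A(x_1)(z-x_1)\|_\infty\le R\qquad\text{for all }z\in\mathcal B,$$

*and set*

$$L:=\log(K\nu R)+\log^+\frac1\rho+\log^+\frac{\tau_1-\bar f}\epsilon .$$

*Then $c(x_k)>0$ and $f(x_k)<\bar f+\epsilon$ for every*

$$k>CK\sqrt\nu\,L,$$

*where $C$ is an absolute constant and $\sqrt\nu\le\sqrt{2m}+r$.*

**Proof.** We take $C=10^9$, without trying to reduce it, and $N:=\lfloor CK\sqrt\nu L\rfloor$. Note that $L\ge1$. It suffices to prove $\tau_{N+1}\le\bar f+\epsilon$. Assume the contrary. Then Lemma 4.2 applies to every $z\in\mathcal B$ during the first $N$ iterations.

*At least half of the steps are serious.* For $z\in\mathcal B$, the initial value of $E$ is at most $\nu(1+R)$. Since $\theta^{-1/2}\le10\nu$, we get $Y_1(z)\le13\nu R$. By Lemma 4.2,

$$Y_{N+1}(z)\le13\nu R+\frac{3KN}\theta\le\bar Y:=313\,CK^2\nu RL .$$

Hence $\log(\bar Y/\rho)\le\log(313C)+3L\le30L$, and

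$$2r\log(\bar Y/\rho)\le60\sqrt\nu L\le N/2.$$

Lemma 4.3 now gives $J\ge N/2$.

*The potential is small on average.* Fix $z\in\mathcal B$ with $f(z)=\bar f$. Let $j_k$ be the number of serious steps before iteration $k$, and let $\omega:=(1+\theta)^{-1/2}\le1-\theta/3$. By Lemma 4.2 and induction,

$$Y_k\le\omega^{j_k}Y_1+\frac{3K}\theta\sum_{l<k}\omega^{j_k-j_l}.\tag{4.5}$$

Let $I$ be the set of serious iterations $k\le N$ with $j_k\ge N/4$. Then $|I|\ge N/4-1\ge N/5$. For $k\in I$, the first term of (4.5) is at most $13\nu R\exp(-\theta N/12)\le1$.

Distinct serious iterations have distinct values of $j_k$. For each $l$, therefore,

$$\sum_{k\in I,\ k>l}\omega^{j_k-j_l}\le\frac1{1-\omega}\le\frac3\theta .$$

Summing (4.5) over $I$ gives $\sum_{k\in I}Y_k\le N+9KN/\theta^2\le10KN/\theta^2$. By the Cauchy-Schwarz inequality,

$$\sum_{k\in I}\frac1{Y_k}\ge\frac{|I|^2}{\sum_{k\in I}Y_k}\ge\frac{N\theta^2}{250K}.$$

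*The shift has decreased enough.* Lemma 4.1, the inequality $E\le Y$, and the monotonicity of $\{\tau_k\}$ imply

$$\log\frac{\tau_1-\bar f}{\tau_{N+1}-\bar f}\ge\frac{\theta\nu}3\sum_{k\in I}\frac1{Y_k}\ge\frac{\beta^3N}{750K\sqrt\nu}\ge L\ge\log\frac{\tau_1-\bar f}\epsilon .$$

Thus $\tau_{N+1}\le\bar f+\epsilon$, contrary to our assumption. □

**Corollary 4.5** *Suppose that Assumptions 3.1 hold, that (1.1) has a solution $\hat x$, and that $x_1$ is strictly feasible. There is a number $L_0$, independent of $\epsilon\in(0,1]$, such that $f(x_k)\le f(\hat x)+\epsilon$ whenever*

$$k>CK(\sqrt{2m}+r)\left(L_0+2\log(1/\epsilon)\right).$$

**Proof.** Let $\mathcal B_1$ be a feasible closed ball centered at $x_1$, of radius $\rho_1>0$. Put

$$V:=\max\left(1,\ \max_{\mathcal B_1}f-f(\hat x)\right),\qquad t:=\frac{\epsilon}{2V}.$$

The ball $\mathcal B:=\hat x+t(\mathcal B_1-\hat x)$ is feasible and has radius $t\rho_1$. By convexity, $f(\hat x)\le\bar f\le f(\hat x)+\epsilon/2$. As $\mathcal B$ lies in the convex hull of $\hat x$ and $\mathcal B_1$, the number $R$ can be chosen independently of $\epsilon$. Apply Theorem 4.4 with accuracy $\epsilon/2$. □

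By Proposition 2.2, convex polynomial programs of degree $p$ need $O(p^2(\sqrt m+r))$ iterations per digit. The same algorithm gives r-linear convergence of the objective values on every strictly feasible analytic convex program whose affine constraints define a bounded set. Neither statement needs uniqueness of the solution or strict complementarity.

## 5 Infeasible starting points

Following [3], we shift the constraints and penalize the shift. A single shift variable $s\in\mathbb R$ is enough:

$$\begin{cases}\min f(x)+\sigma s,\\ c(x)+se\ge0,\\ s\ge0.\end{cases}\tag{5.1}$$

This adds one linear variable and one constraint, so now $\nu=\max(2m+2,r^2)$. Given any $x_1\in\mathbb R^n$, we start Algorithm A on (5.1) with

$$s_1:=1+\max\left(0,\ -\min_ic_{(i)}(x_1)\right),\qquad\tau_1:=f(x_1)+\sigma s_1+1 .$$

The penalty parameter $\sigma$ is never updated. It enters the bound only through its logarithm, so it can be overestimated generously.

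**Theorem 5.1** *Suppose that Assumptions 3.1 hold with $\mathbb R^n$ in place of $\Omega$, and that (1.1) has a solution $\hat x$. Let $\Delta\ge1+\|\hat x-x_1\|$. Let $G\ge1$ bound the norms of the gradients of $f$ and of the $c_{(i)}$ on the ball of radius $\Delta$ around $x_1$. Take $\sigma\ge1$ and $\epsilon\in(0,1]$. Then, for every*

$$k>4CK\sqrt\nu\,\log\frac{K\nu\sigma G\Delta}\epsilon,$$

*the iterates satisfy $s_k>0$, $c(x_k)+s_ke>0$ and $f(x_k)+\sigma s_k\le f(\hat x)+\epsilon$.*

*Suppose in addition that $\check\ell:=\inf_x\big(f(x)-\check\lambda^\top c(x)\big)$ is finite for some $\check\lambda\ge0$, and that*

$$\sigma\ge1+\|\check\lambda\|_1+\frac{f(\hat x)-\check\ell}\epsilon.\tag{5.2}$$

*Then these iterates satisfy $f(x_k)\le f(\hat x)+\epsilon$ and $c(x_k)\ge-\epsilon e$.*

**Proof.** Problem (5.1) satisfies Assumptions 3.1 with the same $K$ and $r$. Let $\rho:=\epsilon/(8\sigma G)$, and let $\mathcal B$ be the ball of radius $\rho$ around $(\hat x,2G\rho)$. On $\mathcal B$ we have

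$$c(x)\ge-G\rho e,\qquad G\rho\le s\le3G\rho,\qquad f(x)\le f(\hat x)+G\rho.$$

So $\mathcal B$ is feasible for (5.1), and the maximum $\bar f$ of the objective of (5.1) on $\mathcal B$ lies between $f(\hat x)$ and $f(\hat x)+\epsilon/2$.

Since $\hat x$ is feasible, $s_1\le1+G(\Delta-1)\le G\Delta$. It follows that $\tau_1-\bar f\le2\sigma G\Delta$, and that $\mathcal B$ lies within distance $2G\Delta$ of $(x_1,s_1)$. At the starting point, the components of $w$ are at least 1 and the rows of $A$ have norm at most $2\sigma G$. We may thus take $R=4\sigma G^2\Delta$.

Apply Theorem 4.4 with accuracy $\epsilon/2$. Since $K\nu\ge8$,

$$L\le\log\frac{128K\nu\sigma^3G^4\Delta^2}{\epsilon^2}\le4\log\frac{K\nu\sigma G\Delta}\epsilon,$$

which proves the first part.

For the second part, $f(x_k)\ge\check\ell+\check\lambda^\top c(x_k)\ge\check\ell-\|\check\lambda\|_1s_k$. Hence

$$(\sigma-\|\check\lambda\|_1)\,s_k\le f(\hat x)-\check\ell+\epsilon,$$

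and (5.2) gives $s_k\le\epsilon$. □

If (1.1) has a Lagrange multiplier $\hat\lambda$, one can take $\check\lambda=\hat\lambda$, and (5.2) reduces to the exactness condition $\sigma\ge1+\|\hat\lambda\|_1$. Under the strong convexity assumption of [3], one can take $\check\lambda=e$, by Lemma 3.2 of that paper. A parameter $\sigma$ of order $1/\epsilon$ then suffices, and the bound keeps the form (1.3) even when Slater's condition fails.
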